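# Constant-Factor Dirichlet Process Clustering in Near-Linear Time Through Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

We obtain global approximation guarantees for the problem that Lloyd's algorithm addresses when the number of clusters is inferred from a Dirichlet process. The components are normal distributions with identity covariance and freely fitted centers, and the parameter of the process is a constant. The objective is the negative logarithm of the joint probability of the partition and the data.

For any $n$ points in $\mathbb{R}^d$ and any fixed $\epsilon>0$, a randomized hashing algorithm finds a clustering within a factor $e/(e-1)+\epsilon$ of the optimum in $O(nd\log n)$ total time, however many clusters the optimum has. A second algorithm comes within a factor $1+\epsilon$ of the best clustering with at most $k$ clusters, possibly using more, in $\tilde O(nd)+dk^{O(1)}$ time. The problem therefore has a randomized polynomial-time approximation scheme in arbitrary dimension. We also show that the buckets of a data-oblivious hash function cannot guarantee a ratio below $e/(e-1)$.

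## 1. Introduction

A common way to cluster data without fixing the number of clusters is to fit a mixture of normal distributions under a Dirichlet process prior. Up to lower-order terms, a point then pays half its squared distance to its center, plus $\ln(n/|C|)$ for belonging to a cluster $C$. In data compression, this objective is called entropy-constrained vector quantization [7].

The standard algorithms are variants of Lloyd's algorithm and expectation-maximization (EM), and much work has gone into speeding up their iterations. Kishore [13] proposed a hashing method for the sampling step of Lloyd's algorithm, with a stated running time of $O(nd(k/\alpha)^{0.39})$. Here $k$ is the number of components and $\alpha$ is the parameter of the process. Later work reached an exponent of $0.173$ for the related problem of Gaussian kernel density estimation [6], and variational methods avoid comparing most points with most components [19].

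Faster iterations do not bound the number of iterations or the quality of the final clustering. Approximation algorithms exist for restricted versions of the likelihood problem with a fixed number of components [2], and random projection trees have guarantees for data of low intrinsic dimension [8]. We know of no earlier polynomial-time constant-factor approximation for our objective when the dimension and the number of clusters are both unbounded.

In this paper, we use hashing to solve the whole clustering problem. Let $\rho_*=e/(e-1)<1.582$. For identity covariances, freely fitted centers, and fixed $\alpha$ and $\epsilon$, we prove three results:

1. A $(\rho_*+\epsilon)$-approximation can be found in $O(nd\log n)$ time (Theorem 2).
2. A clustering within a factor $1+\epsilon$ of the best one with at most $k$ clusters can be found in $\tilde O(nd)+dk^{\mathrm{poly}(1/\epsilon)}$ time. The output may have more than $k$ clusters. Taking $k=n$ gives a polynomial-time approximation scheme (Theorem 3).
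3. No ratio below $\rho_*$ is possible if the clusters are the buckets of a hash function chosen independently of the data (Theorem 4).

At the price of an additive constant per point, our first algorithm and our approximation scheme also compete with every mixture whose covariance eigenvalues are at least 1. These are the mixtures that EM searches when it bounds the eigenvalues from below.

The $k$-means objective, which lacks the term $\ln(n/|C|)$, behaves differently. It has no approximation scheme unless P = NP [1], and recent fast algorithms spend $\tilde O(n^{1+1/c})$ time for a ratio of $O(c)$ [12]. Our results do not apply to that objective.

Our algorithms are randomized and succeed with probability at least $2/3$. Running times are in expectation, with unit cost for real arithmetic, elementary functions, and uniform or normal samples. The constants grow very quickly as $\epsilon$ shrinks, and we make no claim about practical performance.

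## 2. Locality-sensitive hashing

The 2-stable hash functions used in [13] separate nearby points with probability linear in their distance. Our objective compares entropy with squared distance, so we need hash functions that convert one into the other at a known rate. We build them by applying correlated sampling [14, 5] to random Fourier features [18].

Fix $\eta\le 1/100$ with $1/\eta$ an integer, and set

$$m=\eta^{-6},\qquad \Lambda=m\eta^2=\eta^{-4},\qquad \kappa=1+10\eta .$$

A *feature* is a pair $\omega=(a,y)$, where $a$ is a unit normal vector in $\mathbb{R}^d$ and $y$ is independently uniform in $[0,2\pi)$. A *block* $w=(\omega_1,\dots,\omega_m)$ consists of $m$ independent features. For a point $x$, define

$$\psi_x(\omega)=\sqrt2\cos(a\cdot x+y),\qquad f_x(w)=\prod_{i=1}^m\bigl(1+\eta\,\psi_x(\omega_i)\bigr).$$

**Definition 1 (Fourier sampling hash family).** A hash function $h$ is chosen by drawing independent blocks $w_1,w_2,\dots$ and independent numbers $U_1,U_2,\dots$ uniform in $[0,2^m]$. It maps $x$ to

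$$h(x)=\min\{j: U_j\le f_x(w_j)\}.$$

Since $0<f_x\le 2^m$ and $E f_x=1$, each index is accepted with probability $2^{-m}$. If we generate the blocks as they are needed, evaluating $h$ takes $O_\eta(d)$ expected time.

We also need centers for the buckets. Averaging small samples for this purpose goes back to [11].

**Definition 2 (candidate centers).** Given a finite set $S$, draw $2^m\eta^{-4}$ independent uniform samples from it. The *candidates* of $S$ are the means of all tuples of $\eta^{-3}$ of these samples. Their number $N$ depends only on $\eta$.

Our analysis rests on two lemmas.

**Lemma 1.** For each center $\mu$ and hash function $h$, there are non-negative weights $q_{h,\mu}$ on the hash values, with sum at most 1, such that every point $x$ satisfies

$$E\ln\frac1{q_{h,\mu}(h(x))}\le \kappa\Lambda\cdot\tfrac12\|x-\mu\|^2+\frac1\eta .$$

**Lemma 2.** Let $x$ belong to a finite set $S$, and let $S'$ consist of the points of $S$ that collide with $x$ under $h$. Let $V$ be the least value of $\frac12\|x-c\|^2$ over the candidates $c$ of $S$. Then

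$$E\min(V,\eta^2)\le\frac\kappa\Lambda\,E\ln\frac{|S|}{|S'|}+2\eta^3 .$$

Lemma 1 says that hashing splits a tight cluster slowly. Lemma 2 says that it splits a bucket quickly unless the bucket already supplies a good center. The same rate $\Lambda$ appears in both, which lets us obtain a sharp constant. Both lemmas are proved in the appendix.

## 3. Dirichlet process clustering

Let $X$ be a set of $n\ge3$ points, with repeated points treated as distinct. For a non-empty subset $C$ with mean $\mu_C$, and for a partition $\Pi$ of $X$, define

$$\mathrm{cost}(C)=\ln\frac n{|C|}+\frac1{|C|}\sum_{x\in C}\tfrac12\|x-\mu_C\|^2,\qquad \mathrm{cost}(\Pi)=\sum_{C\in\Pi}\frac{|C|}n\,\mathrm{cost}(C).$$

Write $\phi(z)=e^{-\|z\|^2/2}$. If $s_i$ is the cluster of the $i$th point, then $n\cdot\mathrm{cost}(\Pi)$ is the negative logarithm of $\prod_i p(s_i)\phi(x_i-\mu_{s_i})$ at the best weights and centers. We have dropped the normalizing constant of the normal density. Restoring it adds the same positive amount to every partition and only improves approximation ratios. Section 3.3 treats the exact Dirichlet process prior.

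Let $\mathrm{OPT}_k$ be the least cost of a partition with at most $k$ clusters, and let $\mathrm{OPT}=\mathrm{OPT}_n$.

Our algorithms produce centers $c$ with positive weights $q_c$, and assign each point to a center. The *price* of $x$ at $c$ is $\ln(1/q_c)+\frac12\|x-c\|^2$. If the weights sum to $Q$, then the resulting partition satisfies

$$\mathrm{cost}(\Pi)\le\frac1n\sum_x\mathrm{price}(x)+\ln Q. \tag{1}$$

Indeed, means minimize squared distance, and Jensen's inequality gives $\sum_c\frac{|C_c|}{n}\ln\frac{nq_c}{|C_c|}\le\ln Q$, where $C_c$ is the cluster assigned to $c$.

### 3.1 Clustering in near-linear time

For each power of two $J$, set $L_J=J/\eta^2$. Let $J_{\max}$ be the first $J$ with $L_J\ge\ln n$. The algorithm has four steps:

1. For each $J=1,2,4,\dots,J_{\max}$, draw independent hash functions $h_1,\dots,h_J$. Apply them to the data scaled by $\sigma_J=(\Lambda J)^{-1/2}$.
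2. For each $J$, form a tree of buckets. The bucket $S_j(x)$ at depth $j$ consists of the points that agree with $x$ on $h_1,\dots,h_j$. In particular, $S_0(x)=X$.
3. Draw candidates for each bucket $S$ at each depth $j<J$, and give each one weight $|S|/(4J^2Nn)$. Also make every data point a center of weight $1/(2n)$.
4. Assign each point to the cheapest center among itself and the candidates of the buckets that contain it.

Tree $J$ has total weight $1/(4J)$, so all the weights sum to at most 1. The trees have $O(\log n)$ levels in all, and each level takes $O_\eta(nd)$ time. The running time is therefore $O_\eta(nd\log n)$.

**Theorem 1.** For every non-empty $C\subseteq X$,

$$\frac1{|C|}\sum_{x\in C}E\,\mathrm{price}(x)\le\bigl(\rho_*+O(\sqrt\eta)\bigr)\,\mathrm{cost}(C)+O_\eta(1).$$

*Proof.* We first analyze one tree, then combine the trees, and finally compare the result with $C$.

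*One tree.* Fix $x$ and $J$. Let $V_j$ be half the squared distance from $x$ to the nearest candidate of $S_j(x)$, and set

$$\ell_j=E\ln\frac n{|S_j(x)|},\qquad Z_J=2\ln J+\min_{j<J}\Bigl(\ln\frac n{|S_j(x)|}+V_j\Bigr),\qquad z_J=E\min(Z_J,L_J).$$

Our choice of weights gives

$$\mathrm{price}(x)\le\ln(4N)+\min\bigl(\ln n,\ \min_J Z_J\bigr). \tag{2}$$

Condition on $S_j(x)$ and apply Lemma 2 to the scaled points. Since $\sigma_J^2L_J=\eta^2$ and $\sigma_J^2\Lambda=1/J$, taking expectations yields

$$E\min(V_j,L_J)\le\kappa J(\ell_{j+1}-\ell_j)+2\eta L_J .$$

Put $u=(z_J-3\eta L_J)/\kappa$. Because $2\ln J\le\eta L_J$, every $j<J$ satisfies $u\le\ell_j+J(\ell_{j+1}-\ell_j)$. Equivalently,

$$u-\ell_{j+1}\le(1-1/J)(u-\ell_j).$$

As $\ell_0=0$, a positive $u$ must satisfy $u-\ell_J\le u/e$. Thus $u\le\rho_*\ell_J$ in all cases. Writing $\lambda_J(x)$ for $\ell_J$, we have

$$z_J\le\kappa\rho_*\lambda_J(x)+3\eta L_J. \tag{3}$$

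*Combining the trees.* Define $\beta(x)=\max_J(\lambda_J(x)-2\eta L_J)_+$. By (3), every tree satisfies

$$z_J\le\kappa\rho_*\beta(x)+7\eta L_J .$$

Let $T_J=E\min(\ln n,Z_J,Z_{2J},\dots,Z_{J_{\max}})$. Then $T_{J_{\max}}\le z_{J_{\max}}$. The trees are independent and $\Pr[Z_J>L_J]\le z_J/L_J$, so for $J<J_{\max}$,

$$T_J\le z_J+\frac{z_J}{L_J}\,T_{2J}.$$

Let $J_0$ be the first tree with $L_{J_0}\ge\beta(x)/\sqrt\eta$, or $J_{\max}$ if there is none. Then $L_{J_0}\le2\beta(x)/\sqrt\eta+\eta^{-2}$. Set

$$z=\kappa\rho_*\beta(x)+7\eta L_{J_0}\le\bigl(\rho_*+O(\sqrt\eta)\bigr)\beta(x)+7/\eta .$$

For $J=2^iJ_0$ we have $z_J\le2^iz$. If $J_0<J_{\max}$, we also have $z_J/L_J\le z/L_{J_0}\le2.5\sqrt\eta$. Unrolling the recurrence gives $T_{J_0}\le z/(1-5\sqrt\eta)$. By (2),

$$E\,\mathrm{price}(x)\le\bigl(\rho_*+O(\sqrt\eta)\bigr)\beta(x)+O_\eta(1). \tag{4}$$

*Comparing with $C$.* In tree $J$, let

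$$q_J(x)=\prod_{j=1}^J q_{h_j,\sigma_J\mu_C}\bigl(h_j(\sigma_Jx)\bigr).$$

This number depends only on the bucket $S_J(x)$, and its values on distinct buckets sum to at most 1. Applying Lemma 1 at each of the $J$ levels gives

$$E\ln\frac1{q_J(x)}\le\kappa\cdot\tfrac12\|x-\mu_C\|^2+\eta L_J .$$

Define $D_J(x)=\ln\bigl(|C|\,q_J(x)/|S_J(x)|\bigr)$, so that

$$\ln\frac n{|S_J(x)|}=\ln\frac n{|C|}+\ln\frac1{q_J(x)}+D_J(x).$$

For every outcome, the average of $e^{D_J}$ over $C$ equals $\sum_{x\in C}q_J(x)/|S_J(x)|$, which is at most 1. Using $t_+\le e^t$, we obtain

$$\beta(x)\le\ln\frac n{|C|}+\kappa\cdot\tfrac12\|x-\mu_C\|^2+\sum_Je^{-\eta L_J}\,Ee^{D_J(x)} .$$

Since $\sum_J e^{-J/\eta}\le1$, the average of $\beta$ over $C$ is at most $\kappa\,\mathrm{cost}(C)+1$. Together with (4), this proves the theorem. □

### 3.2 Removing the additive error

Call an algorithm a *$(\rho,A,k)$-pricing algorithm* if, on every data set $X$, its weights sum to at most 1 and every family $\mathcal F$ of at most $k$ disjoint subsets of $X$ satisfies

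$$E\sum_{C\in\mathcal F}\sum_{x\in C}\mathrm{price}(x)\le\rho\sum_{C\in\mathcal F}|C|\,\mathrm{cost}(C)+A|X|.$$

On sets with fewer than three points, singleton clusters give this guarantee whenever $A\ge1$. Theorem 1 thus provides a $(\rho_*+\epsilon,O_\epsilon(1),k)$-pricing algorithm for every $k$. The additive term matters only for points in large clusters, and we can guess those clusters directly.

**Lemma 3.** Let $1\le\rho\le2$ and $0<\epsilon<1$. Given a $(\rho,A,k)$-pricing algorithm, we can find a partition of cost at most $(\rho+O(\epsilon))\mathrm{OPT}_k$ with probability at least $2/3$. This takes $O_{\epsilon,A}(1)$ calls on subsets of $X$ and $O_{\epsilon,A}(nd)$ additional time.

*Proof.* Set $R=(A+3)/\epsilon$, $\theta=e^{-R}$ and $b=\lceil1/\epsilon\rceil$. Draw $\lceil2b/\theta^2\rceil$ uniform samples from $X$. A *guess* is a list of at most $1/\theta$ centers, each a mean of $b$ samples, with weights in $(0,1]$ that are multiples of $1/\lceil1/(\epsilon\theta^2)\rceil$.

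For each guess, let $o(x)$ be the least price of $x$ at a guessed center, or $\infty$ if the list is empty. Run the pricing algorithm on $B=\{x:o(x)>R\}$ and multiply its weights by $|B|/n$. Each point takes its best guessed center or its assignment from this call, whichever is cheaper. We keep the best partition over all guesses.

Fix a partition of cost $\mathrm{OPT}_k$. Call a cluster *heavy* if it has at least $\theta n$ points and *light* otherwise. The expected wait for $b$ samples from a heavy cluster is at most $b/\theta$. By Markov's inequality and a union bound, every heavy cluster receives $b$ samples with probability at least $1/2$. We condition on this event.

For heavy $C$, let $c_C$ be the mean of its first $b$ samples, which are independent and uniform in $C$. For light $C$, let $c_C=\mu_C$. For $x\in C$, put

$$p^\circ(x)=\ln(n/|C|)+\tfrac12\|x-c_C\|^2,$$

and let $W$ be the average of $p^\circ$ over $X$. Using a mean of $b$ samples multiplies the expected sum of squared distances by $1+1/b$, so $EW\le(1+\epsilon)\mathrm{OPT}_k$.

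Consider the guess that lists the heavy centers $c_C$, with weights $|C|/n$ rounded up. The rounding adds at most $\epsilon W$ to the total weight:

1. If some cluster has more than $(1-\theta)n$ points, all the others are light. The excess is then at most the fraction of points in light clusters, which is at most $W/R$.
2. Otherwise $W\ge\ln\frac1{1-\theta}\ge\theta$, and the excess is at most $\epsilon\theta$.

Every point of $B$ has $p^\circ\ge R$, so $|B|\le nW/R$. The total weight therefore satisfies $\ln Q\le\epsilon W+W/R$.

Points in heavy clusters pay at most $o(x)\le p^\circ(x)$. Points in light clusters that lie outside $B$ pay at most $R\le p^\circ(x)$. For the remaining points, apply the pricing guarantee on $B$ to the sets $C\cap B$ with $C$ light. Rescaling the weights adds $\ln(n/|B|)$ to each price, and

$$|C\cap B|\ln\frac n{|C\cap B|}\le|C\cap B|\ln\frac n{|C|}+|C| .$$

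The expected total price of these points is therefore at most

$$\rho\sum_{C\text{ light}}\Bigl(|C|+\sum_{x\in C\cap B}p^\circ(x)\Bigr)+A|B|.$$

By (1), the expected cost given the samples is at most $\rho W+(A+3)W/R+\epsilon W=(\rho+2\epsilon)W$. Markov's inequality now shows that one trial has cost at most $(\rho+O(\epsilon))\mathrm{OPT}_k$ with probability $\Omega(\epsilon)$. We return the best of $O(1/\epsilon)$ trials. □

Theorem 1 and Lemma 3 give our main result.

**Theorem 2.** For every $\epsilon>0$, a partition of cost at most $(\rho_*+\epsilon)\mathrm{OPT}$ can be found with probability at least $2/3$ in $O_\epsilon(nd\log n)$ expected time.

### 3.3 The exact prior and general covariances

A Dirichlet process with concentration $\alpha$ assigns a partition the probability

$$P_\alpha(\Pi)=\frac{\alpha^{|\Pi|}\prod_{C\in\Pi}(|C|-1)!}{\alpha(\alpha+1)\cdots(\alpha+n-1)} .$$

With fitted centers, the maximum a posteriori partition minimizes

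$$\Phi_\alpha(\Pi)=-\ln P_\alpha(\Pi)+\sum_{C\in\Pi}\sum_{x\in C}\tfrac12\|x-\mu_C\|^2 .$$

**Lemma 4.** For fixed $\alpha>0$, uniformly over partitions,

$$\Phi_\alpha(\Pi)=\bigl(1+O(1/\ln n)\bigr)\bigl(n\cdot\mathrm{cost}(\Pi)+\alpha\ln n\bigr).$$

*Proof.* Let $H=\sum_C|C|\ln(n/|C|)$. By Stirling's formula,

$$-\ln P_\alpha(\Pi)=H+(\alpha-\tfrac12)\ln n+\sum_C\bigl(\tfrac12\ln|C|+O(1)\bigr).$$

If $|C|\le n/2$, then $1+\ln|C|\le O(1/\ln n)\,|C|\ln(n/|C|)$, as one checks separately for $|C|\le\sqrt n$ and $|C|>\sqrt n$. These clusters contribute $O(H/\ln n)$ to the last sum. A cluster larger than $n/2$ contributes $\frac12\ln n+O(1)$. If there is no such cluster, then $H\ge n\ln2$, and the missing $\frac12\ln n$ is itself $O(H/\ln n)$. □

Our approximation ratios therefore hold for $\Phi_\alpha$ as well. Inputs whose size is below a constant depending on $\alpha$ and $\epsilon$ are solved by enumeration.

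The EM algorithm instead minimizes

$$\mathrm{loss}(p)=-\frac1n\sum_x\ln\bigl((2\pi)^{d/2}p(x)\bigr)$$

over mixture densities $p$. The identity-covariance mixture fitted to $\Pi$ has loss at most $\mathrm{cost}(\Pi)$. The following converse uses the Poisson representation of Li and El Gamal [15].

**Lemma 5.** If $p$ is a mixture of normal distributions with covariances $\succeq I$, then $\mathrm{OPT}\le(1+\epsilon)\,\mathrm{loss}(p)+\ln(1/\epsilon)+O(1)$ for all $0<\epsilon<1$.

*Proof.* A normal distribution with covariance $\Sigma\succeq I$ is the convolution of two with covariances $\Sigma-I$ and $I$. Hence $\tilde p(x)=(2\pi)^{d/2}p(x)$ equals $\int\phi(x-\mu)\,d\pi(\mu)$ for some probability measure $\pi$.

Draw centers $\mu_j$ independently from $\pi$, and let $t_1<t_2<\cdots$ be a unit-rate Poisson process. Give $\mu_j$ weight $(1+t_j)^{-1-\epsilon}$, so that the expected total weight is $1/\epsilon$. Assign $x$ to the center minimizing $t_j/\phi(x-\mu_j)$. The minimum $\tau_x$ is exponentially distributed with rate $\tilde p(x)$, and

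$$\mathrm{price}(x)\le(1+\epsilon)\bigl(\ln\tau_x+\ln(1+1/t_1)\bigr).$$

Its expectation is at most $(1+\epsilon)\ln(1/\tilde p(x))+O(1)$. The lemma follows from (1). □

So the mixture fitted to the output of Theorem 2 has loss at most $(\rho_*+O(\epsilon))\,\mathrm{loss}(p)+O_\epsilon(1)$ for every such $p$.

## 4. An approximation scheme

In this section, we improve the ratio to $1+\epsilon$ at an additive cost in running time that is polynomial in $k$. We combine sampled centers [11] with the greedy algorithm for minimum entropy set cover [4].

We also use the following result [10]. For fixed $\epsilon$, a set of $K$ points in $\mathbb{R}^d$ can be preprocessed in $dK^{\mathrm{poly}(1/\epsilon)}$ time so that a $(1+\epsilon)$-approximate Euclidean nearest-neighbor query takes $d\cdot\mathrm{polylog}\,K$ time and succeeds with constant probability. With $O(\log n)$ independent copies, $n$ fixed queries all succeed with probability at least $1-1/n$.

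Let $k\le n$ and $b=\lceil1/\epsilon\rceil$. The algorithm proceeds as follows:

1. Draw $\lceil kb\ln^2n\rceil$ uniform samples. Take the means of all $b$-tuples as centers, and let $K$ be their number.
2. Draw $t=\Theta(K\ln^3n)$ uniform training points. Initially they are all uncovered, and every weight $q_c$ is 0.
3. For a center $c$ and an integer $r\ge0$, let $G$ be the set of uncovered training points with $\frac12\|x-c\|^2\le r$. Choose $c$ and $r$ to minimize $\ln(t/|G|)+r$. Charge this amount to each point of $G$, mark those points covered, and add $|G|/t$ to $q_c$. Repeat until all training points are covered.
4. Give $c$ the length $\ell_c=\lceil\ln(1/q_c)\rceil$, replacing lengths above $\ln n$ by $\infty$. As in [13], store the weight in an extra coordinate, mapping each center of finite length to $(c,\sqrt{2\ell_c})$.
5. For each data point $x$, query $(x,0)$. Assign $x$ to the returned center with weight $e^{-\ell_c}/2$, or to itself with weight $1/(2n)$, whichever is cheaper.

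The weights sum to at most 1. The queries take $\tilde O(nd)$ time, and the other steps take $d(k\log n)^{\mathrm{poly}(1/\epsilon)}$ time. For fixed $\epsilon$, the latter is at most $O(nd)+dk^{\mathrm{poly}(1/\epsilon)}$.

**Theorem 3.** For every fixed $\epsilon>0$, a partition of cost at most $(1+\epsilon)\mathrm{OPT}_k$ can be found with probability at least $2/3$ in $\tilde O(nd)+dk^{\mathrm{poly}(1/\epsilon)}$ expected time. The partition may have more than $k$ clusters.

*Proof.* By Lemma 3, it suffices to show that the procedure above is a $(1+O(\epsilon),O_\epsilon(1),k)$-pricing algorithm. Fix a family $\mathcal F$ with union $Y$. For a vector $\ell$ of lengths in $\{0,\dots,\lfloor\ln n\rfloor,\infty\}$, define

$$p_\ell(x)=\min\Bigl(\ln n,\ \min_c\bigl(\ell_c+\tfrac12\|x-c\|^2\bigr)\Bigr).$$

We first construct good lengths $\ell^*$. The sets in $\mathcal F$ smaller than $n/(k\ln n)$ hold at most $n/\ln n$ points in all. By Markov's inequality, each larger set $C$ receives $b$ samples in step 1 except with probability $1/\ln n$. When it does, give the mean of its first $b$ samples the length $\lceil\ln(n/|C|)\rceil$, or $\infty$ if this exceeds $\ln n$. All other lengths are infinite. Then $\sum_ce^{-\ell^*_c}\le1$, and

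$$E\sum_{x\in Y}p_{\ell^*}(x)\le(1+\epsilon)\sum_{C\in\mathcal F}|C|\,\mathrm{cost}(C)+O(n). \tag{5}$$

Next we compare the greedy lengths $\ell$ with $\ell^*$ on the training points in $Y$. Each has $p_\ell(x)\le\min(\ln n,\mathrm{charge}(x)+1)$, so we need only consider those with $p_{\ell^*}(x)<\ln n$. Divide them into groups $G_{c,r}$, according to their best center $c$ under $\ell^*$ and the value $r=\lceil\frac12\|x-c\|^2\rceil$.

When the $i$th-to-last point of $G_{c,r}$ is covered, the pair $(c,r)$ still covers at least $i$ points. That point is therefore charged at most $\ln(t/i)+r$. Since $g!\ge(g/e)^g$, the average charge in the group is at most $\ln(t/|G_{c,r}|)+r+1$.

The numbers $u_{c,r}=e^{-\ell^*_c-\epsilon r}(1-e^{-\epsilon})$ sum to at most 1, and

$$|G_{c,r}|\ln\frac t{|G_{c,r}|}\le|G_{c,r}|\ln\frac1{u_{c,r}}+t\,u_{c,r}.$$

Summing over the groups, we find that the training average of $p_\ell\mathbf 1_Y$ is at most $1+\epsilon$ times that of $p_{\ell^*}\mathbf 1_Y$, plus $O_\epsilon(1)$.

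There are at most $(\ln n+2)^K$ length vectors, and each function $p_\ell\mathbf 1_Y$ takes values in $[0,\ln n]$. By Hoeffding's inequality and a union bound, all their training averages are within 1 of their averages over $X$, except with probability $1/n$. Thus (5) holds for the greedy lengths, with factor $1+O(\epsilon)$ and additive term $O_\epsilon(n)$.

Finally, a successful query gives $\mathrm{price}(x)\le(1+\epsilon)^2p_\ell(x)+\ln2$. No price exceeds $\ln(2n)$, so the failure events add $O(n)$ to the expected total. □

## 5. A limit on oblivious hashing

We now show that the constant $\rho_*$ is forced by the way Section 3.1 uses buckets, whatever hash family is chosen. As in other lower bounds for hashing [16], the tool is hypercontractivity. We use Nelson's theorem [17] in the following form. If $G$ and $G'$ are unit normal vectors with coordinatewise correlation $\tau$, then for every measurable set $F$ and every $\gamma>0$,

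$$E\bigl[\Pr[G\in F\mid G']^{1+\gamma}\bigr]\le\Pr[G\in F]^{(1+\gamma)/(1+\gamma\tau^2)}. \tag{6}$$

**Theorem 4.** Fix $\delta>0$. For all large $M$, there are a dimension $d$ and a random data set with $\ln n=\Theta(M)$ such that the following hold, with constants depending only on $\delta$.

1. With probability $1-e^{-\Omega(M)}$, $\mathrm{OPT}\le(1-1/e+\delta)M$.
2. Let $h$ be any fixed measurable function on $\mathbb{R}^d$ with countable range. Pick a uniform data point $x$, and draw $s\ge1$ uniform samples from its bucket $S$. With probability $1-se^{-\Omega(M)}$,
$$\ln(n/|S|)+\tfrac12\|x-c\|^2\ge(1-\delta)M$$
whenever $c$ is the mean of $S$ or a convex combination of the samples.

*Proof.* Fix an integer $r\ge2$ with $(1-1/r)^r\ge1/e-\delta/2$. Let $V_l=M(1-1/r)^l$ for $0\le l\le r$, let $V_{r+1}=0$, and let $v_l=V_{l-1}-V_l$. Put $b_l=(l/r)v_l$ for $l\le r$ and $b_{r+1}=M$. By induction,

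$$\sum_{i\le l}b_i+(1+l/r)V_l=M\qquad(0\le l\le r). \tag{7}$$

Build a tree of depth $r+1$ in which each node at depth $l-1$ has $\lceil e^{b_l}\rceil$ children. Let $e^{B_l}$ be the number of nodes at depth $l$. Give each node at depth $l\ge1$ an independent centered normal vector with covariance $(2v_l/d)I$. Each leaf defines a data point, namely the sum of the vectors on its path.

Take $d$ so large that all inner products and squared norms of the node vectors are within $o(1)$ of their means, except with probability $e^{-M}$. Grouping the leaves by their ancestors at depth $r$ then costs at most $B_r+V_r+o(1)$. By (7), this is $M-V_r+O(r)$, which proves the first claim.

For the second claim, let $x_l$ be the sum of the first $l$ vectors on the path of $x$. Let $p_l(y)=\Pr[h(x)=y\mid x_l]$, where the probability is over the remaining normal vectors. Put $w_l=-\ln p_l(h(x))$ and $\ell=\ln(n/|S|)$. Say that a leaf has *level* $l$ if its last common ancestor with $x$ has depth $l$.

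Fix a small constant $\gamma>0$. Each of the following statements fails with probability $e^{-\Omega(M)}$.

(a) *For all $l\le r$, $\ell\le B_l+w_l+\gamma M$.* Averaging the distribution $p_l$ over the nodes at depth $l$ gives a distribution $q$ with $q(h(x))\ge e^{-B_l-w_l}$. The buckets $y$ that hold less than an $e^{-\gamma M}q(y)$ fraction of the data together hold at most an $e^{-\gamma M}$ fraction.

(b) *For all $l\le r+1$, $S$ has at most $ne^{-B_l-w_l+\gamma M}$ leaves of level $l$.* There are at most $ne^{-B_l}$ leaves of that level. Given the vectors on the path of $x$, each collides with $x$ with probability $e^{-w_l}$, so Markov's inequality applies.

(c) *For $1\le l\le r$, $w_l\ge\theta w_{l-1}-\gamma M$, where $\theta=(r-1)/(r+\gamma)$.* Condition on $x_{l-1}$ and apply (6) with $\tau^2=v_l/V_{l-1}=1/r$. The exponent in (6) equals $1+\gamma\theta$, so

$$Ee^{\gamma(\theta w_{l-1}-w_l)}=\sum_y p_{l-1}(y)^{-\gamma\theta}\,E\bigl[p_l(y)^{1+\gamma}\bigr]\le\sum_yp_{l-1}(y)=1 .$$

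Markov's inequality again applies.

Assume that all three statements hold. Let $l$ be the deepest level that makes up at least an $e^{-\gamma M}$ fraction of $S$. By (b),

$$\ell\ge B_l+w_l-2\gamma M. \tag{8}$$

We claim that $\ell+V_l\ge(1-O(r\gamma))M$. For $l=0$ this follows from $V_0=M$, and for $l=r+1$ it follows from (8) and $B_{r+1}\ge M$. Otherwise, (8) and (a) give $w_{l-1}\ge w_l+b_l-3\gamma M$. Substituting into (c) and using $(r-1)v_l=V_l$, we get

$$w_l\ge\frac{(r-1)b_l}{1+\gamma}-4r\gamma M\ge\frac lrV_l-O(r\gamma)M .$$

The claim now follows from (7) and (8).

It remains to bound the distance to $c$, and we may assume that $l\le r$. Let $\xi=x-x_l$, so that $\|\xi\|^2=2V_l+o(1)$. A leaf $x'$ of level at most $l$ has $(x-x')\cdot\xi=2V_l+o(1)$, and every leaf has $(x-x')\cdot\xi\ge-o(1)$.

Deeper leaves form at most an $(r+1)e^{-\gamma M}$ fraction of $S$, so with the stated probability none is sampled. For either kind of center, $(x-c)\cdot\xi\ge2V_l-o(1)$, and Cauchy–Schwarz gives $\frac12\|x-c\|^2\ge V_l-o(M)$. Choosing $\gamma$ small compared with $\delta/r$ completes the proof. □

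In particular, the buckets of an oblivious hash function cannot guarantee a ratio below $\rho_*$. By a union bound, the same limit applies to the prices when each point chooses among $n^{o(1)}$ oblivious hash functions with $n^{o(1)}$ samples per bucket. The constant in Theorem 1 is therefore tight.

Theorem 4 is not a lower bound on running time. We leave open whether other methods can beat $\rho_*$ in near-linear time when the number of clusters is unrestricted.

## Appendix A. Proofs of Lemma 1 and Lemma 2

Let $P_x$ be the distribution with density $1+\eta\psi_x$ relative to the distribution of a feature. Norms and inner products of functions are taken in $L^2$ of the feature distribution. Averaging over $y$ and then over $a$ gives

$$\langle\psi_x,\psi_{x'}\rangle=E\cos\bigl(a\cdot(x'-x)\bigr)=\phi(x'-x).$$

For positive numbers $p$ and $q$, Taylor's theorem gives $p\ln(p/q)-p+q=(p-q)^2/(2\zeta)$ for some $\zeta$ between them. So for densities with values in $[1-2\eta,1+2\eta]$,

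$$\frac{\|p-q\|^2}{2(1+2\eta)}\le \mathrm{KL}(p\,\|\,q)\le\frac{\|p-q\|^2}{2(1-2\eta)}. \tag{9}$$

The hash function performs rejection sampling. The accepted block $w_{h(x)}$ therefore has distribution $P_x^m$, independently of the pairs rejected before it.

**Proof of Lemma 1.** The argument follows one-shot compression protocols such as [3]. For each integer $t$ in $[0,m]$, let

$$I_t=\{j:U_j\le e^tf_\mu(w_j)\}.$$

Add $i^{-1-\eta}/\bigl((m+1)(1+1/\eta)\bigr)$ to the weight of the $i$th smallest index in $I_t$. Since $\sum_i i^{-1-\eta}\le1+1/\eta$, the total weight is at most 1.

Let $w$ be the block accepted by $x$, and take $t=\lceil(\ln(f_x(w)/f_\mu(w)))_+\rceil$. Then $t\le m$ and $h(x)\in I_t$. Given $w$, the expected number of earlier indices in $I_t$ is at most

$$(2^m-1)\cdot\frac{e^t2^{-m}}{1-2^{-m}}=e^t .$$

The rank $i$ of $h(x)$ in $I_t$ thus satisfies $E\ln i\le E\ln(1+e^t)\le Et+1$.

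The negative part of $\ln(f_x(w)/f_\mu(w))$ has expectation at most $E[f_\mu(w)/f_x(w)]=1$. Hence $Et\le m\,\mathrm{KL}(P_x\|P_\mu)+2$. By (9),

$$m\,\mathrm{KL}(P_x\|P_\mu)\le\frac{\Lambda\,(1-\phi(x-\mu))}{1-2\eta}\le\frac{\Lambda}{1-2\eta}\cdot\tfrac12\|x-\mu\|^2 .$$

The expectation in the lemma is at most $(1+\eta)E\ln i+\ln\bigl((m+1)(1+1/\eta)\bigr)$. For $\eta\le1/100$, we have $(1+\eta)/(1-2\eta)\le\kappa$, and the remaining terms sum to at most $1/\eta$. □

**Proof of Lemma 2.** Let $g=E\ln(|S|/|S'|)$. If $g>\eta^2\Lambda$ there is nothing to prove, so assume that $g\le\eta^2\Lambda$. We look for a reweighting of $S$ whose mean is close to $x$. The argument is a discrete analogue of the relation between information and estimation error in [9].

Let $x'$ be uniform in $S$ and independent of $h$. The KL divergence of the law of $(h,h(x))$ from the law of $(h,h(x'))$ is exactly $g$. Such a pair determines the accepted block. By data processing and the chain rule,

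$$g\ge\mathrm{KL}\bigl(P_x^m\,\big\|\,E_{x'}P_{x'}^m\bigr)=\sum_{i=1}^mE\,\mathrm{KL}(P_x\|P_{\nu_i}).$$

Here $\nu_i$ is the posterior distribution of $x'$ given the first $i-1$ features, and $P_\nu$ has density $1+\eta\psi_\nu$, where $\psi_\nu=E_{x'\sim\nu}\psi_{x'}$.

Each feature changes a posterior probability by a factor of at most $1.5$. So some distribution $\nu$ on $S$, with all probabilities at most $1.5^m/|S|$, has $\mathrm{KL}(P_x\|P_\nu)\le g/m$. By (9), the distance $\delta=\|\psi_x-\psi_\nu\|$ satisfies

$$\delta^2\le2(1+2\eta)\,g/\Lambda\le4\eta^2 .$$

Write $z=x'-x$. The function $\psi_x$ and the $d$ functions $\chi_i=\sqrt2\,a_i\sin(a\cdot x+y)$ are orthonormal, and

$$\langle\psi_{x'},\chi_i\rangle=-E[a_i\sin(a\cdot z)]=-z_i\,\phi(z).$$

Bessel's inequality gives

$$\bigl(1-E_\nu\phi(z)\bigr)^2+\bigl\|E_\nu[\phi(z)z]\bigr\|^2\le\delta^2 .$$

Let $\nu'$ be the distribution proportional to $\phi(z)\,\nu$. Its normalizing constant is at least $1-2\eta$, so its probabilities are at most $2^m/|S|$. Since $\phi(z)\|z\|^2\le2/e$, we have

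$$\tfrac12\|E_{\nu'}z\|^2\le\frac{\delta^2}{2(1-2\eta)^2}\le\frac{\kappa g}\Lambda,\qquad E_{\nu'}\|z\|^2\le1 .$$

For the analysis, extend the samples of Definition 2 to an infinite sequence, and mark each sample $x'$ with probability $2^{-m}|S|\,\nu'(x')$. The marked samples are independent draws from $\nu'$. The mean $c$ of the first $\eta^{-3}$ of them satisfies

$$E\,\tfrac12\|x-c\|^2\le\kappa g/\Lambda+\eta^3/2 .$$

The expected wait for these marks is $2^m\eta^{-3}$. By Markov's inequality, $c$ is a candidate except with probability $\eta$. The exceptional event adds at most $\eta\cdot\eta^2$ to $E\min(V,\eta^2)$, which proves the lemma. □
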